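# The Minimax Price of Stable Rule Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interpretable rule set should be short, predictive, and stable when the data are redrawn. We determine, up to constant factors, how far these three requirements can be met together in high dimension. Consider algorithms that run with a fixed random seed, output at most $K$ rules, and have excess risk at most $\varepsilon$ over the best forest of a given depth. With $n$ observations and $p$ arbitrarily dependent inputs, the optimal Dice–Sørensen index falls short of one by
$$\frac1{K\varepsilon}\min\Big(1,\frac{\log p}{\varepsilon\sqrt n}\Big).$$
This rate is attained in polynomial time. We also find the optimal sample size when, in addition, the whole list must be reproduced with a prescribed probability. The two notions of stability turn out to conflict: an algorithm whose list changes as rarely as possible must replace a constant fraction of its rules when it does change.

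## 1 Introduction

Rule ensembles summarize a regression function by a weighted sum of a few if-then statements. RuleFit (Friedman and Popescu, 2008) and Node harvest (Meinshausen, 2010) showed that such sums can approach the accuracy of random forests (Breiman, 2001). A reader can only trust the rules, however, if a new sample would produce nearly the same ones (Yu, 2013).

Bénard et al. (2021a,b) made this requirement quantitative. They measure simplicity by the number of rules, predictivity by the risk, and stability by the Dice–Sørensen overlap of the lists fitted on two independent samples. They prove that the overlap tends to one for their algorithm SIRUS, when the distribution is fixed and the selection threshold avoids a finite set that depends on it. Their theorem gives no rate and no bound on the risk, and the trade-off between the three criteria is explored only through experiments.

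Later work addresses parts of the problem. Liu et al. (2025) prove oracle inequalities for extracted rules, without stability. Sun and Melikechi (2026) show that near-ties limit the stability of feature selectors subject to type I error and power constraints. Their positive results depend on the gaps between selection probabilities and a threshold.

The theory of replicability (Impagliazzo et al., 2022) avoids such gap conditions by giving both runs the same random seed, a device that cannot be dispensed with in general (Chase et al., 2023). Sharp or nearly sharp sample sizes for exactly identical outputs are known for finite classes and for mean estimation (Bun et al., 2023; Hopkins et al., 2024; Zhang, 2026). Hopkins et al. (2025) ask only for similar predictions. Neither notion describes the overlap of two rule lists. Exact equality is more demanding, and two models with the same predictions may have no rule in common.

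This article determines the minimax trade-off. For lists of $K$ rules with the best possible excess risk, of order $1/K$, the following sample sizes are necessary and sufficient up to constants.

| Requirement | Sample size |
|---|---|
| Accuracy alone | $K^2\log p$ |
| Accuracy, and mean index at least $1-\delta$ | $K^2\log^2p/\delta^2$ |
| Accuracy, and identical lists with probability $1-\rho$ | $K^3\log^2p/\rho^2$ |
| All three, for $\rho/K\le\delta\le\rho$ | $K^3\log^2p/(\rho\delta)$ |

The first line is the classical rate of convex aggregation (Tsybakov, 2003). The other three are, to our knowledge, new. For comparison, a finite-class bound of the type in Bun et al. (2023) would require about $K^4\log^2p/\rho^2$ observations.

Our algorithm combines three known tools: entropy-penalized aggregation (Koltchinskii, 2009), Maurey's sampling (Pisier, 1981), and correlated sampling (Kleinberg and Tardos, 2002; Angel and Spinka, 2019). Zhang (2026) also uses reverse Kullback–Leibler estimates and samples in blocks, with a matching bound for learners restricted to work block by block.

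The main contribution lies in the lower bounds, which hold for all algorithms. The first applies Gaussian noise stability (Borell, 1985) to each candidate variable. The second correlates the output with the sampling noise, as in fingerprinting arguments (Bun et al., 2023), and rests on a second-moment inequality for that correlation.

Section 2 describes the algorithm and the criteria, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material.

## 2 Rule Sampling Algorithm

The data $\mathscr D_n$ consist of $n$ independent copies of a pair $(\mathbf X,Y)\in\mathbb R^p\times\mathbb R$. The risk of a predictor $f$ is $R(f)=\mathbb E[(Y-f(\mathbf X))^2]$. The algorithm has four parameters: a depth $d$, a weight budget $V\ge1$, a number of draws $M$, and a group size $B\in\{1,\dots,M\}$.

**Rule generation.** We use the encoding of Bénard et al. (2021a), with $q=M+1$ quantiles. A path is a sequence of at most $d$ triplets $(j,r,s)$. Each triplet requires $x^{(j)}$ to lie on side $s\in\{<,\ge\}$ of the empirical quantile of order $r/q$ of variable $j$, where $1\le r<q$. Two rules are identical when their paths are.

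A signed path $a$ defines a function $\hat g_a$, equal to $\pm V$ on the corresponding hyperrectangle and to zero elsewhere. There are $N\le2(2pq)^d$ signed paths.

**Rule weighting.** Let $\lambda=V^2/(M\log N)$. We compute the probability vector $\hat w$ on signed paths that minimizes
$$\frac1n\sum_{i=1}^n\Big(Y_i-\sum_aw_a\hat g_a(\mathbf X_i)\Big)^2+\lambda\sum_aw_a\log w_a .$$

**Rule selection.** The $M$ draws are divided into $\lceil M/B\rceil$ groups of size $B$, the last one possibly smaller. The seed $\Theta$ supplies an independent standard exponential variable $E_{\mathbf a}$ for each group and each tuple $\mathbf a=(a_1,a_2,\dots)$ of that group's size. Each group selects the tuple minimizing $E_{\mathbf a}/\prod_i\hat w_{a_i}$. Given the data, this produces $M$ independent draws $a_1,\dots,a_M$ from $\hat w$, whatever the value of $B$.

**Rule aggregation.** The predictor is $\hat m=M^{-1}\sum_{i\le M}\hat g_{a_i}$, and the list $\hat{\mathscr P}$ is the set of paths drawn. When a list of exactly $K\ge M$ rules is wanted, we complete it with the first unused paths in a fixed order and give them weight zero.

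**Interpretability.** The following criteria apply to any algorithm, that is, any measurable map from $(\mathscr D_n,\Theta)$ to a pair $(\hat{\mathscr P},\hat m)$.

*Simplicity* means that $\hat{\mathscr P}$ contains at most $K$ paths of length at most $d$, with any number of quantiles, and that $\hat m$ depends only on the variables in these paths. The way the rules are combined is unrestricted.

*Predictivity* is measured against the class $\mathcal F_{d,V}$ of finite sums $\sum_H\beta_H\mathbf 1_H$ with $\sum_H|\beta_H|\le V$. Here each $H$ is defined by at most $d$ splits at arbitrary real values. For $V=2^d$, this class contains every forest of depth $d$ with leaf values in $[-1,1]$, however it was grown and however many trees it has.

*Stability* compares $\hat{\mathscr P}$ with the list $\hat{\mathscr P}'$ obtained from an independent sample and the same seed. The number of unshared rules and the Dice–Sørensen index are
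$$\Delta=|\hat{\mathscr P}\,\triangle\,\hat{\mathscr P}'|,\qquad \hat S=1-\frac{\Delta}{|\hat{\mathscr P}|+|\hat{\mathscr P}'|},$$
with $0/0=0$. Thus $1-\hat S\ge\Delta/(2K)$, with equality for lists of exactly $K$ rules.

## 3 Theoretical Analysis

We consider all distributions satisfying two assumptions.

**(A1)** $|Y|\le1$.

**(A2)** Each $X^{(j)}$ has a continuous distribution function.

Nothing is assumed about the dependence between inputs or about the regression function.

**Theorem 1.** *Under (A1) and (A2), the algorithm of Section 2 satisfies*
$$\mathbb E R(\hat m)\le\inf_{\mathcal F_{d,V}}R+CdV^2\Big(\frac1M+\sqrt{\frac{\log N}n}\Big),$$
$$\mathbb E\Delta\le C\sqrt B\,\frac{dM^2\log N}{\sqrt n},\qquad \mathbb P(\Delta>0)\le\frac C{\sqrt B}\,\frac{dM^2\log N}{\sqrt n},$$
*where $C$ is a universal constant.*

The proof compares each run with a population list. The stability bounds therefore also hold for overlapping samples of size $n$, such as cross-validation training sets. Depth enters them only polynomially, so rules with three or more splits can be selected stably.

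For fixed $p$, take $d=2p$, $V=\log n$, $M=\lceil n^{1/5}\rceil$ and $B=1$. Since step functions are dense in $L^2$, the algorithm is then consistent for every distribution satisfying (A1) and (A2). Moreover, $\mathbb P(\hat S=1)\to1$ uniformly over these distributions.

To state the optimality results, call an algorithm a *$(K,\varepsilon)$-algorithm* if it meets the simplicity constraint and if $\mathbb ER(\hat m)\le\inf_{\mathcal F_{d,V}}R+\varepsilon$ for every distribution satisfying (A1) and (A2). With suprema over the same distributions, set
$$\bar\Delta=\sup\mathbb E\Delta,\qquad\bar\rho=\sup\mathbb P(\Delta>0),\qquad\eta=\min\Big(1,\frac{\log p}{\varepsilon\sqrt n}\Big).$$
From now on, the positive constants $c$ (small), $C$ (large), and those implicit in $\asymp$ depend only on $d$ and $V$. We work in the following regime.

**(A3)** $p\ge C$, $\ K\le\sqrt p$, and $\ p^{-1/2}\le\varepsilon\le c$.

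**Theorem 2.** *Assume (A3).*

*(i) Every $(K,\varepsilon)$-algorithm satisfies $K\ge c/\varepsilon$, $\ n\ge c\log p/\varepsilon^2$, and $\ \bar\Delta\ge c\,\eta/\varepsilon$.*

*(ii) If $K\ge C/\varepsilon$ and $n\ge C\log p/\varepsilon^2$, then, with infima over all $(K,\varepsilon)$-algorithms,*
$$\inf\bar\Delta\asymp\frac\eta\varepsilon,\qquad\inf\,\sup\,(1-\mathbb E\hat S)\asymp\frac{\eta}{K\varepsilon}.$$
*Both rates are attained by the algorithm of Section 2 with $B=1$ and $M\asymp1/\varepsilon$.*

Theorem 2 has two consequences. First, in the window $\log p\ll n\varepsilon^2\ll\log^2p$, a list of order $1/\varepsilon$ rules can be accurate, but in the worst case a constant fraction of it changes with the sample. Second, the optimal number of unshared rules does not depend on $K$. In the worst case, lengthening the list improves the Dice–Sørensen index only by enlarging its denominator.

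In Theorem 1, the group size trades the probability of a change against the expected number of changed rules. The next result shows that no algorithm escapes this trade.

**Theorem 3.** *Assume (A3) and $K\le c\log p/\varepsilon$.*

*(i) Every $(K,\varepsilon)$-algorithm with $\bar\rho\le c$ satisfies*
$$\bar\rho\,\min(\bar\Delta,\bar\rho/\varepsilon)\ge c\,\eta^2/\varepsilon^2 .$$

*(ii) Let $K\ge C/\varepsilon$, $\gamma>0$ and $0<\rho\le c$. The smallest $n$ for which some $(K,\varepsilon)$-algorithm has $\bar\Delta\le\gamma$ and $\bar\rho\le\rho$ is of order*
$$\frac{\log^2p}{\varepsilon^4}\max\Big(\frac1{\gamma^2},\frac1{\rho\gamma},\frac\varepsilon{\rho^2}\Big).$$

For example, take $K\asymp1/\varepsilon$ and $n$ large. The smallest possible $\bar\rho$ is of order $\sqrt K\eta$. Any algorithm attaining it has $\bar\Delta\asymp K\bar\rho$, which exceeds the optimum of Theorem 2 by a factor $\sqrt K$.

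The lower bounds use nondegenerate Gaussian inputs and a binary response, so they hold under the distributional assumption of Bénard et al. (2021a). They remain valid for independent seeds, by Jensen's inequality. Their proofs count unshared variables, so they also apply to any method that predicts from at most $dK$ selected variables.

## 4 Conclusion

With a fixed seed, simplicity, stability and predictivity can be guaranteed together, without any gap or decorrelation condition. Theorems 2 and 3 give the exact order of the cost.

The results have limits. They are worst-case statements, and the constants are not optimized. The weights are signed, whereas SIRUS constrains each weight to agree with the marginal effect of its rule. The running time is exponential in $B$. Finally, Theorem 3 covers only lists within a factor $\log p$ of the minimal length, and we leave longer lists open.

---

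# Supplementary Material

## 1 Proof of Theorem 1: Accuracy and Stability

In this section, $C$ is universal. We use the norm $\|Z\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{Z^2/t^2}\le2\}$ and its standard properties (Vershynin, 2018, Chapter 2).

Let $g_a$ be defined like $\hat g_a$, with the true quantiles. Define three $N\times N$ matrices:
$$Q_{aa'}=\mathbb E[(Y-g_a(\mathbf X))(Y-g_{a'}(\mathbf X))],$$
$$\hat Q_{aa'}=\frac1n\sum_i(Y_i-\hat g_a(\mathbf X_i))(Y_i-\hat g_{a'}(\mathbf X_i)),$$
$$\tilde Q_{aa'}=\mathbb E[(Y-\hat g_a(\mathbf X))(Y-\hat g_{a'}(\mathbf X))\mid\mathscr D_n].$$
Then $\hat w$ minimizes $w^\top\hat Qw+\lambda\sum_aw_a\log w_a$ over the simplex. Let $w^\star$ be the minimizer when $\hat Q$ is replaced by $Q$.

**(i) Fluctuations.** Let $\kappa_j$ be the uniform distance between the empirical and true distribution functions of $X^{(j)}$. It satisfies $\mathbb P(\kappa_j>t)\le2e^{-2nt^2}$ (Massart, 1990).

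By (A2), the interval between an empirical quantile and the corresponding true quantile has mass at most $\kappa_j+1/n$, under both the empirical and the true measure. A path has at most $d$ splits, and every factor in the three matrices is bounded by $2V$. Replacing empirical by true quantiles thus changes an entry of $\hat Q$ or $\tilde Q$ by at most $2V^2$ times a sum of $2d$ terms $\kappa_j+1/n$. Hoeffding's inequality handles the empirical average that remains in $\hat Q$. Hence
$$\|\hat Q_{aa'}-Q_{aa'}\|_{\psi_2},\ \|\tilde Q_{aa'}-Q_{aa'}\|_{\psi_2}\le s:=CdV^2/\sqrt n.\tag{1}$$

**(ii) Risk.** Let $\Gamma$ be the largest absolute entry of $\hat Q-Q$ and $\tilde Q-Q$. By (1), $\mathbb E\Gamma\le Cs\sqrt{\log N}$. The draws are independent given the data, and entropy lies in $[0,\log N]$. For every probability vector $w$, therefore,
$$\mathbb E[R(\hat m)\mid\mathscr D_n]\le\hat w^\top\tilde Q\hat w+\frac{V^2}M\le w^\top Qw+3\Gamma+\lambda\log N+\frac{V^2}M .$$

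Given $f\in\mathcal F_{d,V}$, move each cut to a true quantile whose level is within $1/q$ of its own. The resulting function $\tilde f$ is a convex combination of the $g_a$, and $\mathbb E|f-\tilde f|\le dV/q$. Its weights $w$ satisfy $w^\top Qw=R(\tilde f)\le R(f)+4dV^2/q$. This proves the risk bound.

**(iii) Stability of the weights.** Note that $s/\lambda=CdM\log N/\sqrt n$. If $s>\lambda$, both stability bounds are trivial, so assume $s\le\lambda$.

Both minimizers have positive entries. Hence $2\hat Q\hat w+\lambda\log\hat w$ and $2Qw^\star+\lambda\log w^\star$ are constant vectors. As in Koltchinskii (2009), subtract them and take the inner product with $\hat w-w^\star$. Set
$$v=2(Q-\hat Q)w^\star/\lambda,\qquad z_a=v_a-\langle v,w^\star\rangle.$$
Since $\hat Q$ is positive semidefinite,
$$\mathrm{KL}(\hat w\|w^\star)+\mathrm{KL}(w^\star\|\hat w)\le\langle v,\hat w-w^\star\rangle=\langle z,\hat w\rangle .$$

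The Gibbs variational inequality bounds the right side by $\mathrm{KL}(\hat w\|w^\star)+\log\sum_aw^\star_ae^{z_a}$. Using $\log x\le x-1$ and $\langle z,w^\star\rangle=0$, we obtain
$$\mathrm{KL}(w^\star\|\hat w)\le\sum_aw_a^\star(e^{z_a}-1-z_a)\le\sum_aw^\star_az_a^2e^{|z_a|}.$$
The vector $w^\star$ is deterministic, so (1) gives $\|z_a\|_{\psi_2}\le4s/\lambda\le4$. Therefore
$$\mathbb E\,\mathrm{KL}(w^\star\|\hat w)\le C(s/\lambda)^2.\tag{2}$$

**(iv) Stability of the list.** Run the exponential selection on two positive probability vectors $\mu,\mu'$ with the same seed. Both select a given $x$ with probability
$$\Big(\sum_y\max(\mu_y/\mu_x,\mu'_y/\mu'_x)\Big)^{-1}\ge\frac{\min(\mu_x,\mu'_x)}{\sum_y\max(\mu_y,\mu'_y)}.$$
Summing over $x$ shows that they disagree with probability at most $\|\mu-\mu'\|_1$.

Apply this within a group to the product measures built from $\hat w$ and $w^\star$. By Pinsker's inequality and (2), the two selected tuples differ with probability at most
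$$\mathbb E\sqrt{2B\,\mathrm{KL}(w^\star\|\hat w)}\le C\sqrt B\,s/\lambda.$$
The tuple selected from $w^\star$ is common to the two runs. They thus disagree on a given group with at most twice this probability.

There are at most $2M/B$ groups, and each disagreement contributes at most $2B$ to $\Delta$. This gives both bounds. Finally, inserting one path in a list alters its completion by at most two paths, so completion at most doubles $\Delta$. ∎

## 2 Proof of Theorem 2: Minimax Stability

Part (ii) follows from part (i) and Theorem 1. Take $B=1$ and $M=\lceil C'/\varepsilon\rceil\le K$, with $C'$ large. Then $\log N\le C\log p$, the excess risk is at most $\varepsilon$, and $\bar\Delta\le C\eta/\varepsilon$, where we also use $\Delta\le4M$. Completing the list to $K$ rules gives the bound on the index. The rest of this section proves part (i).

### 2.1 A hard family of distributions

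Set
$$k=\lfloor1/(2800\varepsilon)\rfloor,\quad h=\lfloor(\log_2p)/5\rfloor,\quad L=\lceil p^{3/4}\rceil,\quad\mathcal U=\{\pm h^{-1/2}\}^h .$$
By (A3), we may assume that $k\ge64$, that $h$ exceeds any given constant, that $L\ge\max(2k,dK)$, and that $L2^h\le p$.

Let $G=(G_1,\dots,G_L)$ consist of independent standard Gaussian vectors of $\mathbb R^h$. Block $b$ contains the input variables
$$X^{(b,u)}=\langle u,G_b\rangle+e_{b,u},\qquad u\in\mathcal U.$$
The response is
$$Y=\operatorname{sign}(\langle\vartheta,G\rangle+\zeta),\qquad\vartheta_b=\kappa\,t_b\theta_b,\qquad\kappa=\frac1{k\sqrt h}.$$
The $e_{b,u}$, the noise $\zeta$, and the remaining inputs are independent standard Gaussian variables. Assumptions (A1) and (A2) hold for every $\vartheta$.

The parameter $\vartheta$ is drawn once, before the two samples. The $\theta_b$ are independent standard Gaussian vectors of $\mathbb R^h$. Independently of them, the amplitudes $t_b$ follow one of two priors.

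- **Prior I.** The $t_b$ are independent. Each is uniform on $[0,1]$ with probability $k/L$, and is zero otherwise.
- **Prior II.** $t_b=1$ for $b\le k$, and $t_b=0$ for $b>k$.

Expectations now include the prior. Fix a $(K,\varepsilon)$-algorithm. Let $J$ be the set of variables in its list, and let $J_b=\{u:(b,u)\in J\}$. Let $P_b$ be the orthogonal projector onto the span of $J_b$, and let $P=\bigoplus_bP_b$. Primes refer to the second run. Then
$$|J|\le dK,\qquad\mathbb E|J\triangle J'|\le d\bar\Delta,\qquad\mathbb P(J\ne J')\le\bar\rho.\tag{3}$$

**Lemma 1.** *Under either prior, $\sum_b\mathbb E\|P_bt_b\theta_b\|^2\ge c_0kh$, where $c_0=1/5600$.*

*Proof.* Call block $b$ strong if $t_b\ge1/2$ and $\|\theta_b\|_1\ge h/2$. For large $h$, the second event has probability at least $1/2$. The number of strong blocks is thus a sum of independent Bernoulli variables with mean at least $k/4$. Also, $\mathbb E\|\vartheta\|^2\le1/k$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ there are at least $k/8$ strong blocks and $\|\vartheta\|\le1$. Fix such a parameter.

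For a strong block, the vector $u_b=\operatorname{sign}(\theta_b)/\sqrt h$ satisfies $\langle u_b,\vartheta_b\rangle\ge1/(4k)$. The arcsine formula for Gaussian signs gives
$$\mathbb E[Y\operatorname{sign}X^{(b,u_b)}\mid\vartheta]=\frac2\pi\arcsin\frac{\langle u_b,\vartheta_b\rangle}{\sqrt{2(1+\|\vartheta\|^2)}}\ge\frac1{13k}.$$
Let $f=(13k)^{-1}\sum_b\operatorname{sign}X^{(b,u_b)}$, where the sum runs over $\lceil k/8\rceil$ strong blocks. Then $f\in\mathcal F_{1,1}\subset\mathcal F_{d,V}$. Its terms are independent and centered, so
$$R(f)\le1-\frac{k/8}{169k^2}\le1-\frac1{1400k}.$$

Now fix the output of the algorithm. At a test point, $\hat m(\mathbf X)$ is a function of $PG$ and of noise independent of $(G,\zeta)$. With $\Phi$ the standard Gaussian distribution function,
$$|\mathbb E[Y\mid PG]|=\Big|2\Phi\Big(\frac{\langle P\vartheta,G\rangle}{\sqrt{1+\|\vartheta-P\vartheta\|^2}}\Big)-1\Big|\le|\langle P\vartheta,G\rangle|.$$
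Hence $R(\hat m)\ge1-\|P\vartheta\|^2$. Since $\varepsilon\le1/(2800k)$, accuracy forces $\mathbb E[\|P\vartheta\|^2\mid\vartheta]\ge1/(2800k)$. Integrate over the prior and divide by $\kappa^2$. ∎

### 2.2 The bounds on $K$ and $n$

Use Prior I, and let $A$ count the blocks with $t_b>0$ and $J_b\ne\emptyset$. Since $\mathbb E\|\theta_b\|^4\le3h^2$, Lemma 1 and the Cauchy–Schwarz inequality give $c_0kh\le\sqrt{\mathbb EA}\,\sqrt{3kh^2}$. Therefore
$$dK\ge\mathbb EA\ge c_0^2k/3,$$
which proves $K\ge c/\varepsilon$.

The Kullback–Leibler divergence of one observation under $\vartheta$ from one under $0$ is at most $\|\vartheta\|^2/2$. The mutual information between $(t_b)_b$ and $J$ is thus at most $n/(2k)$.

If $(t_b)_b$ and $J$ were independent, $A$ would be stochastically dominated by a binomial variable with parameters $dK$ and $k/L$. For $x=\log(L/(dK))$, the Gibbs variational inequality therefore gives
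$$x\,\mathbb EA\le\frac n{2k}+dK\,\frac kL\,e^x=\frac n{2k}+k .$$
Since $x\ge(\log p)/4-\log d$ and $p$ is large, we get $n\ge ck^2\log p$.

### 2.3 Reduction to a Gaussian observation

Set
$$\tau=\frac{c_0}8\min\big(h^{-1/2},k\sqrt{h/n}\big),\qquad\text{so that}\quad\tau\sqrt h\asymp\eta.$$
Let $\mathcal B$ be a fixed set of at most $k$ blocks, and let $x=(t_b\theta_b)_{b\in\mathcal B}$. Let $\mathbf G$ be the $n\times|\mathcal B|h$ matrix of the latent vectors of these blocks in the sample. Its expected operator norm is at most $\sqrt n+\sqrt{kh}$ (Vershynin, 2018, Theorem 7.3.1). By Markov's inequality, the event $\mathcal E=\{\tau\kappa\|\mathbf G\|\le1\}$ satisfies
$$\mathbb P(\mathcal E^c)\le c_0/4.\tag{4}$$

Take independent standard Gaussian vectors $\xi\in\mathbb R^{|\mathcal B|h}$ and $\zeta^\circ\in\mathbb R^n$. On $\mathcal E$, generate the $n$ response noises as
$$\tau\kappa\mathbf G\xi+(I-\tau^2\kappa^2\mathbf G\mathbf G^\top)^{1/2}\zeta^\circ .$$
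Off $\mathcal E$, take them equal to $\zeta^\circ$. In both cases they are standard Gaussian given the latent vectors, so the sample has the correct law.

Let $\omega$ collect the seed, all inputs and latent vectors, $\zeta^\circ$, and the parameters of the blocks outside $\mathcal B$. It determines $\mathcal E$, and it is independent of $\xi$ and of the parameters in $\mathcal B$. For fixed $\omega\in\mathcal E$, the sample, and hence $J$, is a deterministic function of $x+\tau\xi$.

Finally, we may give the second run the same $\omega$ and an independent copy $\xi'$ of $\xi$, and (3) remains true. Indeed, $\mathbb P(j\in J\cap J')$ and $\mathbb P(J=J'=S)$ are expectations of squared conditional probabilities given what the runs share. By Jensen's inequality, sharing more can only increase them.

### 2.4 Analysis of one block

**Lemma 2.** *Let $Z,Z'$ be jointly Gaussian standard vectors with cross-covariance $(1-\sigma^2)I$, where $0<\sigma\le1$. If $\mathbb P(Z\in A)=\alpha\in(0,1/2]$, then, for a universal $c>0$,*
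$$\mathbb P(Z\in A,Z'\notin A)\ge c\,\alpha\min\big(1,\sigma\sqrt{\log(1/\alpha)}\big).$$

*Proof.* Among sets of given Gaussian measure, half-spaces minimize the left side (Borell, 1985). We may therefore work in dimension one, with $A=(z,\infty)$ and $z\ge0$.

Write $Z'=(1-\sigma^2)Z+\sigma\sqrt{2-\sigma^2}\,W$, with $W$ standard Gaussian and independent of $Z$. If $z<Z\le z+\sigma$ and $W\le-1$, then $Z'\le z$. The Gaussian hazard rate $H$ is increasing, so this event has probability at least $\Phi(-1)\,\alpha\,(1-e^{-\sigma H(z)})$. To conclude, note that
$$H(z)\ge\max(z,\sqrt{2/\pi})\ge c\sqrt{\log(1/\alpha)}.\qquad∎$$

An algorithm can capture $\theta_b$ in two ways. It can use variables that it selects rarely, and these are sensitive to noise by Lemma 2. It can also select about $h$ variables regularly, but it must then drop each of them as the signal in the block vanishes. The next lemma charges both strategies the same price.

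**Lemma 3.** *Let $J(\cdot)$ be a measurable map from $\mathbb R^h$ to subsets of $\mathcal U$, and let $P(z)$ project onto the span of $J(z)$. Let $\theta,\xi,\xi'$ be independent standard Gaussian vectors and let $0<\tau\le h^{-1/2}$. Set $Z_t=t\theta+\tau\xi$ and $Z_t'=t\theta+\tau\xi'$. Then, for a universal $C$,*
$$\int_0^1\mathbb E\|P(Z_t)t\theta\|^2dt\le C\Big(1+\mathbb E|J(Z_0)|+\frac{\sqrt h}\tau\int_0^1\mathbb E|J(Z_t)\triangle J(Z_t')|\,dt\Big).$$

*Proof.* Let $I_u(t)=\mathbb P(u\in J(Z_t),\,u\notin J(Z'_t))$, so that $\mathbb E|J(Z_t)\triangle J(Z_t')|=2\sum_uI_u(t)$. Fix $t$, and abbreviate $J=J(Z_t)$ and $P=P(Z_t)$. Put
$$a_u=\mathbb P(u\in J),\qquad\alpha_u=\min(a_u,1-a_u),\qquad r(t)=|\{u:a_u>1/2\}|.$$

*Rare variables.* The vector $Z=Z_t/\sqrt{t^2+\tau^2}$ is standard Gaussian. For a fixed set $S$ with projector $P_S$, we have $\mathbb Ee^{\|P_SZ\|^2/4}\le2^{|S|/2}$. Jensen's inequality then gives
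$$\mathbb E[\|PZ\|^2\mid J=S]\le2|S|+4\log\frac1{\mathbb P(J=S)}.$$
By subadditivity, the entropy of $J$ is at most $2\sum_u\alpha_u\log(1/\alpha_u)$. Also, $\mathbb E|J|\le r(t)+\sum_u\alpha_u$. Averaging over $S$ yields
$$\mathbb E\|PZ\|^2\le2r(t)+C\sum_u\alpha_u\log(1/\alpha_u).$$

Since $\alpha\log(1/\alpha)\le\sqrt\alpha$, the terms with $\alpha_u<e^{-2h}$ sum to at most $2^he^{-h}\le1$. For each other $u$, apply Lemma 2 to the set on which $u$ is selected, or to its complement. Here $\sigma^2=\tau^2/(t^2+\tau^2)\ge\tau^2/2$. Because $\log(1/\alpha_u)\le2h$ and $\tau^2h\le1$,
$$I_u(t)\ge c\,\alpha_u\tau\sqrt{\log(1/\alpha_u)/2}\ge\frac{c\,\tau}{2\sqrt h}\,\alpha_u\log(1/\alpha_u).$$
Moreover, $t\theta=Z_t-\tau\xi$ gives $\mathbb E\|Pt\theta\|^2\le4\mathbb E\|PZ\|^2+2$. Therefore
$$\mathbb E\|Pt\theta\|^2\le C\Big(1+r(t)+\frac{\sqrt h}\tau\sum_uI_u(t)\Big).\tag{5}$$

*Frequent variables.* Let $\pi_u(x)=\mathbb P(u\in J(x+\tau\xi))$, so that $I_u(s)=\mathbb E[\pi_u(s\theta)(1-\pi_u(s\theta))]$. This function is smooth, with
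$$\nabla\pi_u(x)=\tau^{-1}\mathbb E\big[(\mathbf 1_{u\in J(x+\tau\xi)}-\pi_u(x))\,\xi\big].$$
Hence $\|\nabla\pi_u\|\le\sqrt{\pi_u(1-\pi_u)}/\tau$. Let $\Psi(y)=\int_0^y\sqrt{v(1-v)}\,dv\le y$. Differentiating $s\mapsto\Psi(\pi_u(s\theta))$ gives
$$\Psi(\pi_u(t\theta))\le\pi_u(0)+\frac{\|\theta\|}\tau\int_0^1\pi_u(s\theta)(1-\pi_u(s\theta))\,ds .$$

If $a_u>1/2$, then $\pi_u(t\theta)\ge1/4$ with probability at least $1/3$. Also, $\|\theta\|\le2\sqrt h$ with probability at least $3/4$. Integrating over the intersection of these events gives
$$\frac{\Psi(1/4)}{12}\le\pi_u(0)+\frac{2\sqrt h}\tau\int_0^1I_u(s)\,ds.$$
Summing over such $u$, we obtain
$$r(t)\le C\Big(\mathbb E|J(Z_0)|+\frac{\sqrt h}\tau\int_0^1\sum_uI_u(s)\,ds\Big).$$
Insert this in (5) and integrate over $t$. ∎

### 2.5 The bound on $\bar\Delta$

Use Prior I. For each block $b$, apply the reduction of Section 2.3 with $\mathcal B=\{b\}$. For $\omega\in\mathcal E$, apply Lemma 3 to $J_b$. Multiply by $k/L$ and integrate over $\omega$, using (4) and $\mathbb P(t_b=0)\ge1/2$. This gives
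$$\mathbb E\|P_bt_b\theta_b\|^2\le\frac kL\cdot\frac{c_0h}4+C\Big(\frac kL+\frac{2k}L\,\mathbb E|J_b|+\frac{\sqrt h}\tau\,\mathbb E|J_b\triangle J_b'|\Big).$$
By the last paragraph of Section 2.3, this also holds for the original pair of runs.

Summing over $b$, and using Lemma 1, (3) and $dK\le L$, we get
$$\frac34c_0kh\le C\Big(3k+\frac{\sqrt h}\tau\,d\bar\Delta\Big).$$
Since $h$ is large, $\bar\Delta\ge ck\tau\sqrt h$, which is of order $\eta/\varepsilon$. ∎

## 3 Proof of Theorem 3: Frequency and Size of Changes

The key step bounds the correlation between the noise and the change it causes. A direct use of the Cauchy–Schwarz inequality would lose a factor equal to the dimension in the first term below.

**Lemma 4.** *Let $F:\mathbb R^\nu\to\mathbb R^\nu$ be measurable, with $\|F\|\le r$. Let $\theta,\xi,\xi'$ be independent standard Gaussian vectors. For $\tau>0$, set*
$$\sigma=\frac\tau{\sqrt{1+\tau^2}},\qquad Z=\frac{\theta+\tau\xi}{\sqrt{1+\tau^2}},\qquad Z'=\frac{\theta+\tau\xi'}{\sqrt{1+\tau^2}}.$$
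*Then $T=\langle F(Z)-F(Z'),\xi\rangle$ satisfies*
$$\mathbb ET=\sigma\,\mathbb E\langle F(Z),Z\rangle,\qquad\mathbb ET^2\le\frac52\,\mathbb E\|F(Z)-F(Z')\|^2+5\tau^2\nu r^2 .$$

*Proof.* Write $\xi=\sigma Z+\sqrt{1-\sigma^2}\,W$, with $W$ standard Gaussian and independent of $Z$. Since $\xi$ is independent of $Z'$, the formula for $\mathbb ET$ follows. The same facts give
$$\mathbb E\langle F(Z),\xi\rangle^2\le\tau^2\nu r^2+\mathbb E\|F(Z)\|^2,\qquad\mathbb E\langle F(Z'),\xi\rangle^2=\mathbb E\|F(Z)\|^2.$$

Let $\bar F(\theta)=\mathbb E[F(Z)\mid\theta]$, and let
$$v=\mathbb E\|F(Z)\|^2-\mathbb E\|\bar F\|^2=\tfrac12\,\mathbb E\|F(Z)-F(Z')\|^2.$$
The function $\bar F$ is smooth with bounded derivatives. Differentiating the Gaussian density gives
$$\partial_j\bar F=\tau^{-1}\mathbb E[F(Z)\xi_j\mid\theta],\qquad\partial_i\partial_j\bar F=\tau^{-2}\mathbb E[F(Z)(\xi_i\xi_j-\mathbf 1_{i=j})\mid\theta].$$
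The first identity and Bessel's inequality yield $\mathbb E\|\nabla\bar F\|_{\mathrm F}^2\le v/\tau^2$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. The second yields
$$\mathbb E[\langle F(Z),\xi\rangle\langle F(Z'),\xi\rangle]=\mathbb E\|\bar F\|^2+\tau^2\,\mathbb E\langle\bar F,\nabla\operatorname{div}\bar F\rangle.$$
Expanding the square of $T$, we obtain
$$\mathbb ET^2\le2v+\tau^2\nu r^2-2\tau^2\,\mathbb E\langle\bar F,\nabla\operatorname{div}\bar F\rangle.\tag{6}$$

Let $U=\langle\theta,\bar F\rangle-\operatorname{div}\bar F$. Gaussian integration by parts gives
$$-2\,\mathbb E\langle\bar F,\nabla\operatorname{div}\bar F\rangle=-2\,\mathbb E[U\operatorname{div}\bar F]=2\,\mathbb EU^2-2\,\mathbb E[U\langle\theta,\bar F\rangle]\le3\,\mathbb EU^2+\nu r^2 .$$
The second-order Stein identity (Bellec and Zhang, 2021), valid for Lipschitz vector fields, states that
$$\mathbb EU^2=\mathbb E\|\bar F\|^2+\mathbb E\operatorname{tr}[(\nabla\bar F)^2].$$
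Hence $\mathbb EU^2\le r^2+v/\tau^2$. Substituting in (6) gives $\mathbb ET^2\le5v+\tau^2r^2(2\nu+3)$, which proves the lemma. ∎

**(i) Lower bound.** Use Prior II and the reduction of Section 2.3 with $\mathcal B=\{1,\dots,k\}$. Let $\nu=kh$ and $\theta=(\theta_1,\dots,\theta_k)$, and restrict $P$ to these blocks. For fixed $\omega\in\mathcal E$, the two runs use projectors $P=P(Z)$ and $P'=P(Z')$, with $Z,Z'$ as in Lemma 4.

Let $\phi$ project each of the $k$ blocks of a vector onto the ball of radius $2\sqrt h$. It is $1$-Lipschitz on each block. We apply Lemma 4, conditionally on $\omega\in\mathcal E$, to
$$F(z)=P(z)\phi(z),\qquad r^2=4\nu.$$
Off $\mathcal E$, set $T=0$.

*First moment.* Lemma 1 and (4) give $\mathbb E[\mathbf 1_{\mathcal E}\|P\theta\|^2]\ge\frac34c_0\nu$. We also have
$$\|P\theta\|^2\le4\|PZ\|^2+2\tau^2\|\xi\|^2,\qquad\langle F(Z),Z\rangle\ge\|PZ\|^2-\sum_b\|Z_b\|^2\mathbf 1_{\|Z_b\|^2>4h}.$$
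Each term of the last sum is at most $(\|Z_b\|^2-h)^2/(2h)$, whose mean is one. Since $\tau^2\nu\le k$, Lemma 4 gives
$$\mathbb ET\ge\sigma\Big(\frac3{16}c_0\nu-\frac32k\Big).$$

On $\mathcal E\cap\{J=J'\}$, we have
$$T=\langle\phi(Z)-\phi(Z'),P'\xi\rangle\le\sigma\|\xi-\xi'\|\,\|P'\xi\|.$$
The projector $P'$ is independent of $\xi$ and has rank at most $dK$. Hence $\mathbb E[T\mathbf 1_{J=J'}]\le\sigma\sqrt{2\nu dK}$.

Because $h$ is large and $K\le c\log p/\varepsilon$, both $3k/2$ and $\sqrt{2\nu dK}$ are at most $c_0\nu/32$. Therefore
$$\mathbb E[T\mathbf 1_{J\ne J'}]\ge c_0\sigma\nu/8.\tag{7}$$

*Second moment.* A block with $J_b=J'_b$ contributes at most $\sigma^2\|\xi_b-\xi_b'\|^2$ to $\|F(Z)-F(Z')\|^2$. Any other block contributes at most $16h$. By (3), the expected number of blocks of the second kind is at most $\min(d\bar\Delta,k\bar\rho)$. Lemma 4 and $\tau^2\le2\sigma^2$ now give
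$$\mathbb ET^2\le C\big(h\min(\bar\Delta,k\bar\rho)+\sigma^2\nu^2\big).\tag{8}$$

By the Cauchy–Schwarz inequality, (7) and (8) imply
$$\sigma^2\nu^2\le C\bar\rho\,\big(h\min(\bar\Delta,k\bar\rho)+\sigma^2\nu^2\big).$$
When $\bar\rho\le c$, the last term can be absorbed in the left side. Thus $\bar\rho\min(\bar\Delta,k\bar\rho)\ge c\,k^2\sigma^2h$. Since $k\asymp1/\varepsilon$ and $\sigma^2h\asymp\eta^2$, this proves part (i).

**(ii) Sample size.** Suppose that $\bar\Delta\le\gamma$ and $\bar\rho\le\rho$. Part (i) gives $\rho^2\ge c\eta^2/\varepsilon$, which forces $\eta<1$ because $\rho$ is small. It then yields
$$n\ge\frac{c\log^2p}{\varepsilon^4}\max\Big(\frac1{\rho\gamma},\frac\varepsilon{\rho^2}\Big).$$
The term $1/\gamma^2$ follows from the inequality $\gamma\ge c\eta/\varepsilon$ of Theorem 2.

Conversely, let $x$ be the point of $[1,1/\varepsilon]$ nearest to $\gamma/\rho$. Run the algorithm with $M=\lceil C'/\varepsilon\rceil$ and $B=\lfloor x\rfloor$, so that $x/2\le B\le x$. If $n$ is a large enough multiple of the stated quantity, the excess risk is at most $\varepsilon$. Moreover, $dM^2\log N/\sqrt n$ is at most an arbitrarily small multiple of
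$$\min\big(\gamma,\sqrt{\rho\gamma},\rho/\sqrt\varepsilon\big)=\min\big(\gamma/\sqrt x,\ \rho\sqrt x\big).$$
Theorem 1 then gives $\bar\Delta\le\gamma$ and $\bar\rho\le\rho$. ∎

## 4 Computational Complexity

Computing the quantiles costs $O(pn\log n)$. The weighting step is a strongly convex problem over a simplex of dimension $N-1$, and each gradient costs $O(dnN)$. Selection costs $O(MN^B)$ by enumeration. For fixed $d$ and $B=1$, which suffices for Theorem 2, the total cost is polynomial in $n$, $p$ and $M$.

Exact optimization is not needed. An $\ell_1$ error $\alpha$ on the probability vector $\hat w$ adds $O(V^2\alpha)$ to the risk bound. By step (iv) in the proof of Theorem 1, it adds $O(M\alpha)$ to the bound on $\mathbb P(\Delta>0)$ and $O(MB\alpha)$ to the bound on $\mathbb E\Delta$.
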